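\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Validity of the Dimension-Agnostic\\ Bootstrap Anderson--Rubin Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lim, Wang, and Zhang showed that a bootstrap Anderson--Rubin test has correct asymptotic size for any number of instruments. We give a short, self-contained proof of this theorem and of the two strong approximations behind it. Two bootstrap copies of an observation are uncorrelated, so a single unconditional Lindeberg argument in the plane handles both the test statistic and the conditional law of its bootstrap version. The proof uses four moments instead of more than twelve, requires no rate for the maximal influence, and gives explicit error bounds. Under alternatives, the approximations need a nondegeneracy condition that the original proofs use but the original statements omit. We show that they can fail without it.
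\end{abstract}

\section{Introduction}

The test of Anderson and Rubin (1949) is a standard tool for instrumental variable (IV) regressions with weak instruments. Its calibration depends on the number of instruments $K$. Chi-squared critical values are used for fixed $K$, and normal ones are used for the jackknife versions designed for diverging $K$ (Crudu, Mellace, and S\'andor, 2021; Mikusheva and Sun, 2022). Lim, Wang, and Zhang (2024, henceforth LWZ) removed the need to choose. They calibrate a ridge-regularized statistic by a multiplier bootstrap, approximate both the statistic and its bootstrap version by Gaussian quadratic forms (their Theorems 3.1 and 4.1), and deduce that the size is asymptotically correct (their Theorem 4.2).

The proof, however, is long. LWZ apply Lindeberg's method conditionally on the data, where the bootstrap variances are random and do not match the Gaussian ones. They control the mismatch by truncation, a covering argument, and the inequalities of Hanson--Wright and Freedman. They also need a second Lindeberg argument for the statistic, a small-ball theorem of Rudelson and Vershynin, and a term-by-term analysis of the controls.

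This paper proves all three theorems from Taylor's formula and Fourier inversion. First, we never perform a conditional swap. If $u_i$ is an error and $\eta_i,\eta_i'$ are independent multipliers, then $(\eta_iu_i,\eta_i'u_i)$ has covariance matrix $\E u_i^2\cdot I_2$, exactly that of two \emph{independent} normal variables. Swapping these pairs involves no mismatch, and it gives both the mean and the variance of the conditional characteristic function. The same lemma covers the test statistic. Second, an exact matrix identity accounts for the controls and the bias correction together. Third, Kolmogorov distance is bounded by an integral of characteristic functions, so Fubini's theorem takes the place of a maximal inequality. Fourth, the assumptions become weaker and the error bounds explicit.

\medskip
\noindent\textbf{Relation to the literature:}
The ingredients are classical, and our contribution is to combine them for this problem. Studying a random distribution through two conditionally independent draws is the device of Hoeffding (1952). B\"ucher and Kojadinovic (2019) develop it for bootstraps with a fixed limit law. We use it as an identity at each sample size, so no limit is needed; see Kojevnikov (2026) for a general treatment of bootstrap consistency without limits. Lemma \ref{lem:swap} is a bivariate quadratic case of the invariance principle of Rotar' (1979) and Mossel, O'Donnell, and Oleszkiewicz (2010); Mossel (2010) gives a vector version. Lemma \ref{lem:smooth} is the smoothing argument of Esseen (1945), surveyed by Bobkov (2016), combined with the familiar decay of the characteristic function of a Gaussian quadratic form. Both lemmas are proved in full. That a correction based on the inverse Hadamard square of the annihilator produces a zero diagonal is the idea behind the construction of Chao, Swanson, and Woutersen (2023); see also Cattaneo, Jansson, and Newey (2018).

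Bootstrap results for other quadratic statistics include Dehling and Mikosch (1994), Pouzo (2015), and Feng and Wang (2026). Two papers are closest in method. Wang and Xu (2022) use Lindeberg's method to justify sign randomization in a two-sample problem without eigenvalue conditions. Takeishi (2026), for a specification test with a fixed limit law, proves unconditional convergence of the bootstrap statistic and then applies the Efron--Stein inequality. Our argument needs no separate concentration step. We know of no proof of the LWZ theorems other than the original one.

\medskip
\noindent\textbf{Structure of the paper:}
Section \ref{sec:setup} describes the test. Sections \ref{sec:stat} and \ref{sec:boot} state the three theorems, numbered as in LWZ. The Appendix contains their proofs, followed by the two lemmas. We do not revisit the power calculations in Section 5 of LWZ.

\medskip
\noindent\textbf{Notations:}
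We write $[n]=\{1,\dots,n\}$, $\ii=\sqrt{-1}$, and $\circ$ for the entrywise product. Vector norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, matrix norms are $\|\cdot\|_{op}$ and $\|\cdot\|_F$, and $\|\xi\|_{L^4}=(\E\xi^4)^{1/4}$. The positive constants $c$, $C$, and those implicit in $\lesssim$, depend only on the constants in the hypotheses. Dependence on $n$, $\lambda$, and $\beta_0$ is suppressed.

\section{Setup and Testing Procedure}\label{sec:setup}

\subsection{Setup}
The model is
\[
\widetilde Y=\widetilde X\beta+W\Gamma+\tilde e,\qquad \widetilde X=\widetilde\Pi+\tilde v,
\]
with $\widetilde Y,\widetilde X\in\mathbb R^n$ and scalar $\beta$. The controls $W$, the $n\times K$ instrument matrix $\widetilde Z$, and the vector $\widetilde\Pi$ are nonrandom, and $W$ has full column rank. Let $H=W(W^\top W)^{-1}W^\top$ and $M=I-H$, and put $(Y,X,Z,\Pi)=M(\widetilde Y,\widetilde X,\widetilde Z,\widetilde\Pi)$. To test $\beta=\beta_0$, define
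\[
\Delta=\beta-\beta_0,\qquad \mu=\Delta\Pi,\qquad \eps=\tilde e+\Delta\tilde v,\qquad u=\mu+\eps .
\]
Since $M\mu=\mu$, the null-restricted residual is
\begin{equation}\label{eq:e}
e=Y-X\beta_0=Mu=u-H\eps .
\end{equation}

\subsection{Test Statistic}
Let $P=Z(Z^\top Z+\lambda I)^{-1}Z^\top$, where $\lambda\ge0$ is any nonrandom value for which the inverse exists. This includes the choice in LWZ, which depends only on $(Z,W)$. We use only that $P$ is symmetric, has eigenvalues in $[0,1]$, and satisfies $MPM=P$.

Put $D=\diag(P_{11},\dots,P_{nn})$ and $a_i=2P_{ii}H_{ii}-(HDH)_{ii}$. Let $\Xi$ be the matrix $P+DH+HD-HDH$ with its diagonal set to zero. Expanding $MDM$ shows that these definitions amount to
\begin{equation}\label{eq:split}
M(P-D)M=\Xi+\diag(a).
\end{equation}
With $R=\|\Xi\|_F^2$ and $b=(M\circ M)^{-1}a$, the LWZ statistic is
\[
\widehat Q=R^{-1/2}\,e^\top\bigl(P-D-\diag(b)\bigr)e .
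\]

\subsection{Bootstrap Critical Value}
Let $A=\Xi/\sqrt R$ and $\G(x)=x^\top Ax$. The matrix $A$ is symmetric, has zero diagonal, and satisfies $\|A\|_F=1$. Given multipliers $\eta=(\eta_1,\dots,\eta_n)^\top$, the bootstrap statistic is
\[
\widehat Q^*=\G(\eta\circ e).
\]
Let $\widehat F^*$ be its distribution function given the data. For $\alpha\in(0,1)$, the test rejects when $\widehat Q$ exceeds $\widehat{\mathcal C}^*_\alpha=\inf\{y:\widehat F^*(y)\ge1-\alpha\}$.

\section{Strong Approximation of the Test Statistic}\label{sec:stat}

\begin{ass}\label{ass}
\begin{enumerate}
\item The pairs $(\tilde e_i,\tilde v_i)$ are centered and independent across $i$.
\item $\max_i\E(\tilde e_i^4+X_i^4)\le C$.
\item $\min_i\E\tilde e_i^2\ge c$.
\item $h:=\max_iH_{ii}\to0$.
\item $R>0$, $\ p:=\max_i\sum_jA_{ij}^2\to0$, and $r:=R^{-1}(\max_iP_{ii}^2)\sum_iH_{ii}^2\to0$.
\item The $\eta_i$ are i.i.d.\ and independent of $(\tilde e,\tilde v)$, with $\E\eta_i=0$, $\E\eta_i^2=1$, and $\E\eta_i^4\le C$.
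\end{enumerate}
\end{ass}

Each item is implied by the corresponding item of Assumption 1 in LWZ. They require moments of order $2q>12$, the rate $pn^{3/q}\to0$, and sub-Gaussian multipliers. From now on $n$ is large enough that $h\le1/6$, which makes $M\circ M$ invertible (Appendix \ref{app:stat}).

Let $\sigma_i^2=\E\eps_i^2$ and $\breve\sigma_i^2=\E u_i^2$, and let $g$ be standard normal in $\mathbb R^n$. The approximating variables and the shift used by LWZ are
\[
Q=\G(\mu+\sigma\circ g),\qquad Q^*=\G(\breve\sigma\circ g),\qquad C(\Delta)=R^{-1/2}\mu^\top(P-D-\Xi)\mu .
\]
To express that they do not degenerate, put
\[
\Psi=2\sum_{i,j}A_{ij}^2\sigma_i^2\sigma_j^2,\qquad
\breve\Psi=2\sum_{i,j}A_{ij}^2\breve\sigma_i^2\breve\sigma_j^2\ \ge\Psi,\qquad
\ell=\max\Bigl(1,\max_i\|u_i\|_{L^4}\Bigr).
\]

\begin{thm}\label{thm:stat}
Let Assumption \ref{ass} hold, with $\|\Pi\|_2^2\Delta^2/\sqrt R\le C$ and $\Psi\ge c\ell^4$. Then
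\[
\sup_y\bigl|\PP(\widehat Q\le y)-\PP(Q+C(\Delta)\le y)\bigr|\lesssim p^{1/14}+r^{1/6}+h^{1/3}\to0 .
\]
\end{thm}

LWZ assume that $\|\Pi\|_2^2\Delta^2/\min(R^{1/2},R^{2/3})$ is bounded, which implies our condition on $\Pi$.

\begin{rem}\label{rem:nondeg}
The condition $\Psi\ge c\ell^4$ is automatic under the null, where $u=\tilde e$. Under alternatives, note that $\Pi_i=\E X_i$ and $M_{ii}\tilde v_i=\E(X_i\mid\tilde v_i)-\E X_i$. Jensen's inequality then gives $\ell\lesssim1+|\Delta|$. For bounded $\Delta$, the condition therefore says only that $\Psi$ is bounded away from zero. It holds for all $\Delta$, bounded or not, if the eigenvalues of $\operatorname{Var}(\tilde e_i,\tilde v_i)$ are bounded away from zero, because then $\sigma_i^2\ge c(1+\Delta^2)$.

LWZ do not list this condition, but their proofs use it. They treat $\ell$ as bounded, and their Lemma H.1 takes lower bounds on $\Psi$ and $\breve\Psi$ from their Assumption 1.3, which concerns only $\tilde e_i$. Remark \ref{rem:example} shows that the condition cannot simply be dropped.
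\end{rem}

\section{Strong Approximation of the Bootstrap Statistic}\label{sec:boot}

The bootstrap approximation places no restriction on the strength of identification.

\begin{thm}\label{thm:boot}
Let Assumption \ref{ass} hold, with $\breve\Psi\ge c\ell^4$. Then
\[
\E\sup_y\bigl|\widehat F^*(y)-\PP(Q^*\le y)\bigr|\lesssim p^{1/16}+h^{1/6}\to0 .
\]
In particular, the supremum is $o_P(1)$.
\end{thm}

\begin{rem}\label{rem:example}
Without nondegeneracy, both approximations can fail under an alternative. Let $n$ be even, let $W$ be a column of ones, and take $K=1$, $\widetilde Z_i=(-1)^i$, $\widetilde\Pi=0$, and $\Delta=1$. Then $\Xi_{ij}=((-1)^{i+j}+1/n)/(n+\lambda)$ for $i\ne j$, so $p=h=1/n$ and $\max_iP_{ii}^2/R=O(n^{-2})$. Let the $\tilde e_i$ and $\eta_i$ be independent random signs, and set $\tilde v_1=\tilde v_2=0$ and $\tilde v_i=-\tilde e_i$ for $i\ge3$. All stated hypotheses of Theorems 3.1 and 4.1 of LWZ hold.

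Here $u=(\tilde e_1,\tilde e_2,0,\dots,0)^\top$, so $Q=Q^*=2A_{12}g_1g_2$ has a continuous law, while $\widehat Q$ takes at most two values. On the event $\tilde e_1=-\tilde e_2$ we have $e=u$, and $\widehat Q^*$ also takes two values. Hence the first Kolmogorov distance is at least $1/4$, and the second is at least $1/4$ with probability at least $1/2$.
\end{rem}

Under the null this issue does not arise, and the size theorem holds with no additional condition.

\begin{thm}\label{thm:size}
If Assumption \ref{ass} holds and $\beta=\beta_0$, then $\PP(\widehat Q>\widehat{\mathcal C}^*_\alpha)\to\alpha$.
\end{thm}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Ann. Math. Statist.} 20, 46--63.

Bobkov, S. G. (2016). Proximity of probability distributions in terms of Fourier--Stieltjes transforms. \emph{Russian Math. Surveys} 71, 1021--1079.

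B\"ucher, A. and I. Kojadinovic (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. \emph{J. Theoret. Probab.} 32, 1145--1165.

Cattaneo, M. D., M. Jansson, and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} 113, 1350--1361.

Chao, J. C., N. R. Swanson, and T. Woutersen (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. \emph{J. Econometrics} 235, 1747--1769.

Crudu, F., G. Mellace, and Z. S\'andor (2021). Inference in instrumental variable models with heteroskedasticity and many instruments. \emph{Econometric Theory} 37, 281--310.

Dehling, H. and T. Mikosch (1994). Random quadratic forms and the bootstrap for $U$-statistics. \emph{J. Multivariate Anal.} 51, 392--413.

Esseen, C.-G. (1945). Fourier analysis of distribution functions. \emph{Acta Math.} 77, 1--125.

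Feng, L. and H. Wang (2026). High-dimensional two-sample test for elliptical symmetry distribution. arXiv:2605.03265.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23, 169--192.

Kojevnikov, D. (2026). On the conditional consistency of the bootstrap. arXiv:2611.02243.

Lim, D., W. Wang, and Y. Zhang (2024). A dimension-agnostic bootstrap Anderson--Rubin test for instrumental variable regressions. arXiv:2412.01603, revised September 2026.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Rev. Econ. Stud.} 89, 2663--2686.

Mossel, E. (2010). Gaussian bounds for noise correlation of functions. \emph{Geom. Funct. Anal.} 19, 1713--1756.

Mossel, E., R. O'Donnell, and K. Oleszkiewicz (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 295--341.

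Pouzo, D. (2015). Bootstrap consistency for quadratic forms of sample averages with increasing dimension. \emph{Electron. J. Stat.} 9, 3046--3097.

Rotar', V. I. (1979). Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9, 511--530.

Takeishi, S. (2026). Gradient descent updates for a projection-based test of regression specification. arXiv:2612.40192.

Wang, R. and W. Xu (2022). An approximate randomization test for high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. arXiv:2108.01860.
\par\endgroup

\appendix
\section*{Appendix}

Dividing $u$ by $\ell$ divides $\widehat Q$, $\widehat Q^*$, $Q$, $Q^*$, and $C(\Delta)$ by $\ell^2$. It leaves the Kolmogorov distances unchanged and does not increase $\|\mu\|_2$. In Appendices \ref{app:stat} and \ref{app:boot} we may therefore assume $\|u_i\|_{L^4}\le1$, together with $\Psi\ge c$ and $\breve\Psi\ge c$, respectively.

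We use two bounds that follow by expanding the powers. If the $\xi_i$ are independent and centered with $\E\xi_i^4\le\kappa$, then for any vector $v$ and any symmetric matrix $N$ with zero diagonal,
\begin{equation}\label{eq:mom}
\E(v^\top\xi)^4\le3\kappa\|v\|_2^4,\qquad \E(\xi^\top N\xi)^2\le2\kappa\|N\|_F^2. \tag{M}
\end{equation}

\section{Proof of Theorem \ref{thm:stat}}\label{app:stat}

\noindent\textbf{Step 1: Remove the controls.}
By \eqref{eq:e}, \eqref{eq:split}, and $M\mu=\mu$,
\begin{equation}\label{eq:exact}
\widehat Q=\G(u)+\frac{u^\top Nu}{\sqrt R},\qquad C(\Delta)=\frac{\sum_ia_i\mu_i^2}{\sqrt R},\qquad\text{where } N=\diag(a)-M\diag(b)M .
\end{equation}
The diagonal of $M\diag(b)M$ is $(M\circ M)b=a$, so $N$ has zero diagonal.

Since $\sum_jH_{ij}^2=H_{ii}$, we have $|a_i|\le2H_{ii}\max_jP_{jj}$. Thus $\|a\|_2\le2\sqrt{rR}$ and $\|a\|_\infty\le2h$. For the same reason, the symmetric matrix
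\[
M\circ M-I=H\circ H-2\diag(H_{11},\dots,H_{nn})
\]
has absolute row sums at most $3h\le1/2$. Its operator norms for $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are then at most $1/2$. Hence $M\circ M$ is invertible and $\|b\|\le2\|a\|$ in both norms, which gives
\[
\|N\|_F\le3\|a\|_2\le6\sqrt{rR},\qquad \|N\|_{op}\le3\|a\|_\infty\le6h .
\]
Writing $u=\eps+\mu$ and using \eqref{eq:mom} and $\|\mu\|_2\le1+\|\mu\|_2^2$, we get
\[
\E|u^\top Nu|\lesssim\|N\|_F+\|N\mu\|_2+|\mu^\top N\mu|\lesssim\|N\|_F+\|N\|_{op}\|\mu\|_2^2 .
\]
Because $\|\mu\|_2^2\lesssim\sqrt R$, \eqref{eq:exact} now yields
\begin{equation}\label{eq:controls}
\E\bigl|\widehat Q-C(\Delta)-\G(u)\bigr|\lesssim\sqrt r+h .
\end{equation}

\medskip
\noindent\textbf{Step 2: Compare characteristic functions.}
By \eqref{eq:split}, $\|\Xi\|_{op}\le\|P-D\|_{op}+\|a\|_\infty\le2$. So $\|A\|_{op}\le\min(1,2/\sqrt R)$, and
\[
\|\mu\|_2\|A\mu\|_2^2\le\|A\|_{op}^2\|\mu\|_2^3\le\bigl(\|A\|_{op}\|\mu\|_2^2\bigr)^{3/2}\lesssim1 .
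\]
Apply Lemma \ref{lem:swap} with $x=u$, an independent copy $x'$, and $t'=0$. Together with \eqref{eq:controls}, it gives
\[
\bigl|\E\exp\{\ii t(\widehat Q-C(\Delta))\}-\E\exp(\ii tQ)\bigr|\lesssim|t|^3\sqrt p+|t|(\sqrt r+h).
\]

\medskip
\noindent\textbf{Step 3: Conclude.}
By Lemma \ref{lem:smooth}, the Kolmogorov distance is at most a constant times $T^3\sqrt p+T(\sqrt r+h)+T^{-1/2}$. Choose $T^{-1/2}=p^{1/14}+r^{1/6}+h^{1/3}$. \qed

\section{Proof of Theorem \ref{thm:boot}}\label{app:boot}

The bootstrap law depends on the data only through $e=Mu$, so $\widehat F^*$ is also the distribution function of $\widehat Q^*$ given $u$. Define
\[
\hat\psi(t)=\E[\exp(\ii t\widehat Q^*)\mid u],\qquad
\psi(t)=\E[\exp\{\ii t\G(\eta\circ u)\}\mid u],\qquad
\phi(t)=\E\exp(\ii tQ^*).
\]

\noindent\textbf{Step 1: Remove the controls.}
By \eqref{eq:e} and \eqref{eq:mom}, $\|e_i-u_i\|_{L^4}\lesssim(\sum_jH_{ij}^2)^{1/2}\le\sqrt h$. The Cauchy--Schwarz inequality, applied to $e_ie_j-u_iu_j=(e_i-u_i)e_j+u_i(e_j-u_j)$, gives $\E(e_ie_j-u_iu_j)^2\lesssim h$. Integrating first over $\eta$, we obtain
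\[
\E\bigl(\widehat Q^*-\G(\eta\circ u)\bigr)^2=2\sum_{i,j}A_{ij}^2\,\E(e_ie_j-u_iu_j)^2\lesssim h .
\]
Hence $\E|\hat\psi(t)-\psi(t)|\lesssim|t|\sqrt h$.

\medskip
\noindent\textbf{Step 2: Draw the multipliers twice.}
Let $\eta'$ be a copy of $\eta$ independent of $(\eta,u)$, and put $x=\eta\circ u$ and $x'=\eta'\circ u$. Given $u$, these two vectors are i.i.d., so
\[
\E\psi(t)=\E\exp\{\ii t\G(x)\},\qquad \E|\psi(t)|^2=\E\exp\{\ii t\G(x)-\ii t\G(x')\}.
\]
Unconditionally, the pairs $(x_i,x_i')$ are independent across $i$, with mean zero, covariance matrix $\breve\sigma_i^2I_2$, and bounded fourth moments. Lemma \ref{lem:swap} therefore applies with $m=0$ and $s=\breve\sigma$. Using it with $t'=-t$ and with $t'=0$ gives
\[
\E|\psi(t)-\phi(t)|^2=\Bigl(\E|\psi(t)|^2-|\phi(t)|^2\Bigr)-2\operatorname{Re}\Bigl[\,\overline{\phi(t)}\,\bigl(\E\psi(t)-\phi(t)\bigr)\Bigr]\lesssim|t|^3\sqrt p .
\]

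\medskip
\noindent\textbf{Step 3: Conclude.}
Apply Lemma \ref{lem:smooth} to each realization of $\widehat F^*$ and take expectations. By Fubini's theorem and Steps 1 and 2,
\[
\E\sup_y\bigl|\widehat F^*(y)-\PP(Q^*\le y)\bigr|
\lesssim\int_{-T}^T\frac{\E|\hat\psi(t)-\phi(t)|}{|t|}\,dt+T^{-1/2}
\lesssim T^{3/2}p^{1/4}+T\sqrt h+T^{-1/2}.
\]
Choose $T^{-1/2}=p^{1/16}+h^{1/6}$. \qed

\section{Proof of Theorem \ref{thm:size}}

Under the null, $u=\tilde e$, $\mu=0$, $C(\Delta)=0$, and $Q=Q^*$. Assumptions \ref{ass}.2 and \ref{ass}.3 give $\ell\le C$ and $\Psi=\breve\Psi\ge c$, so both approximation theorems apply. Let $F$ be the distribution function of $Q$. Then
\[
\delta_1=\sup_y|\PP(\widehat Q\le y)-F(y)|\to0,\qquad \delta_2=\E\sup_y|\widehat F^*(y)-F(y)|\to0 .
\]
Fix $0<\gamma<\min(\alpha,1-\alpha)$. By Lemma \ref{lem:smooth}, $F$ is continuous, so there are nonrandom $y_\pm$ with $F(y_\pm)=1-\alpha\pm\gamma$. Outside an event of probability at most $\delta_2/\gamma$, we have $\widehat F^*(y_-)<1-\alpha<\widehat F^*(y_+)$, and so $y_-\le\widehat{\mathcal C}^*_\alpha\le y_+$. Thus
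\[
\PP(\widehat Q>y_+)-\delta_2/\gamma\le\PP(\widehat Q>\widehat{\mathcal C}^*_\alpha)\le\PP(\widehat Q>y_-)+\delta_2/\gamma .
\]
The rejection probability is therefore within $\gamma+\delta_1+\delta_2/\gamma$ of $\alpha$. Let $n\to\infty$ and then $\gamma\to0$. \qed

\section{A Lindeberg Inequality for Pairs}

\begin{lem}\label{lem:swap}
Let $(x_i,x_i')$, $i\in[n]$, be independent random vectors in $\mathbb R^2$ with means $(m_i,m_i)$, covariance matrices $s_i^2I_2$, and fourth moments at most $C$. Let $\phi$ be the characteristic function of $\G(m+s\circ g)$. Then, for all real $t$ and $t'$,
\[
\bigl|\E\exp\{\ii t\G(x)+\ii t'\G(x')\}-\phi(t)\phi(t')\bigr|\lesssim(|t|+|t'|)^3\sqrt p\,\bigl(1+\|m\|_2\|Am\|_2^2\bigr).
\]
\end{lem}

\begin{proof}
Replace the pairs one at a time by independent Gaussian pairs with the same means and covariances. These also have bounded fourth moments. The two coordinates of each Gaussian pair are independent, so after all $n$ replacements the expectation equals $\phi(t)\phi(t')$.

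At step $k$, denote the other pairs by $(w_j,w_j')$, $j\ne k$. Since $A_{kk}=0$, the exponent is an affine function $\ii(S+L^\top z)$ of the $k$th pair $z$, where
\[
L=2\sum_{j\ne k}A_{kj}\,(tw_j,\ t'w_j')^\top
\]
and $(S,L)$ depends only on the other pairs. Expand $\exp(\ii L^\top z)$ to second order, with remainder at most $|L^\top z|^3/6$. Given $(S,L)$, the Taylor polynomial has the same expectation for both choices of $z$. Step $k$ therefore changes the expectation by at most a constant times $\E\|L\|_2^3$.

Put $\rho_k^2=\sum_jA_{kj}^2$. Centering $w_j$ and $w_j'$ and using \eqref{eq:mom}, we have
\[
\E\|L\|_2^3\lesssim(|t|+|t'|)^3\bigl(\rho_k^3+|(Am)_k|^3\bigr).
\]
Now sum over $k$, using $\sum_k\rho_k^2=1$, $\rho_k\le\sqrt p$, and $|(Am)_k|\le\sqrt p\,\|m\|_2$.
\end{proof}

\section{A Smoothing Inequality}

\begin{lem}\label{lem:smooth}
Let $m,s\in\mathbb R^n$ with $\sum_{i,j}A_{ij}^2s_i^2s_j^2\ge c$. Let $F$ and $\phi$ be the distribution function and characteristic function of $\G(m+s\circ g)$. Then $F$ is continuous. Moreover, for every distribution function $\tilde F$ with characteristic function $\tilde\phi$, and every $T>0$,
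\[
\sup_y|\tilde F(y)-F(y)|\lesssim\int_{-T}^T\frac{|\tilde\phi(t)-\phi(t)|}{|t|}\,dt+T^{-1/2}.
\]
\end{lem}

\begin{proof}
The eigenvalues $\omega_j$ of $\diag(s)A\diag(s)$ satisfy $\sum_j\omega_j^2\ge c$. After a rotation of $g$, the variable $\G(m+s\circ g)$ is a constant plus $\sum_j(\omega_jg_j^2+\nu_jg_j)$ for some real $\nu_j$. The $j$th summand has characteristic function
\[
(1-2\ii t\omega_j)^{-1/2}\exp\Bigl\{-\frac{t^2\nu_j^2}{2(1-2\ii t\omega_j)}\Bigr\},
\]
and the exponential factor has modulus at most one. Hence
\[
|\phi(t)|\le\prod_j(1+4t^2\omega_j^2)^{-1/4}\le(4ct^2)^{-1/4}.
\]
For $\delta>0$, the inversion formula then gives
\begin{equation}\label{eq:holder}
F(y+\delta)-F(y)\le\frac1{2\pi}\int\min\Bigl(\delta,\frac2{|t|}\Bigr)|\phi(t)|\,dt\lesssim\sqrt\delta ,
\end{equation}
first at continuity points and then everywhere by monotonicity. In particular, $F$ is continuous.

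Let $U=\tilde F-F$, and let $J$ be the integral in the statement, which we may assume finite. Let $V$ have density $(1-\cos v)/(\pi v^2)$. Its characteristic function is $(1-|t|)_+$, and $\theta:=\PP(|V|>6)\le4/(6\pi)<1/4$. Fourier inversion for the two laws convolved with that of $V/T$ gives $|\E U(y-V/T)|\le J$ for all $y$. On the event $|V|\le6$, monotonicity of $\tilde F$ and \eqref{eq:holder} give, for either choice of sign,
\[
\pm U\bigl(y+(\pm6-V)/T\bigr)\ge\pm U(y)-CT^{-1/2}.
\]
Off this event, the left side is at least $-\sup|U|$. Taking expectations,
\[
J\ge(1-\theta)|U(y)|-CT^{-1/2}-\theta\sup|U| .
\]
Take the supremum over $y$ and use $1-2\theta>1/2$.
\end{proof}

\end{document}
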